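# A Tight Square-Root Limit on the Advantage of Constant-Margin Similarities over Kernels under Covariate Shift

Claude

*Autonomous unpublished manuscript*

We study how much *domain adaptation* (DA) can gain from similarity functions that need be neither symmetric nor positive semi-definite (PSD), the freedom on which Morvant *et al.* [1] build their method. We require one similarity, chosen before the domains are known, to be *good* in the sense of Balcan *et al.* [2] for every labeling of a family $\mathcal F$ and under every covariate shift. The instance space has $n$ points, labelings may be partial, and $m=\min(n,|\mathcal F|)$.

We prove that if some similarity achieves margin $\gamma$, then some kernel, used as a similarity, achieves margin $\gamma^2/(4\sqrt m)$. For constant $\gamma$ this order is optimal, and either freedom alone can account for the whole gap. Dropping only the PSD requirement gains at most a factor $(1+\sqrt n)/2$, with equality for an explicit family whenever $n$ is a power of 4. Another explicit family has margin $1/3$ with a non-symmetric similarity, while the best symmetric one achieves exactly $1/\sqrt{2n+1}$. Both separations extend to total labelings at the price of a logarithmic factor.

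The comparison with kernels holds for arbitrary real landmark weights, so it applies to the 1-norm controlled in [1]. The comparison with symmetric similarities is for the label-signed weights of the definition in [2].

## Notations

The instance space $X$ is finite and $n=|X|$. A *labeling* is a nonzero map $f:X\to\{-1,0,+1\}$. Its support $X_f$ is the set of instances that may occur, so $f$ is a partial concept in the sense of [3]. It is *total* when $X_f=X$. We fix a nonempty family $\mathcal F$ of labelings and put $m=\min(n,|\mathcal F|)$.

A *domain* is a pair $(f,p)$, where $f\in\mathcal F$ and $p$ is a distribution on $X_f$. Its *signed vector* is $v=(p(x)f(x))_{x\in X}$. A source and a target differ by a *covariate shift* when they share $f$.

A *similarity* is a matrix $K\in[-1,1]^{X\times X}$, and a *kernel* is a symmetric PSD similarity. We write $I$ for the identity, $J$ for the all-ones matrix, $\langle A,B\rangle$ for the entrywise inner product, and $A\preceq B$ when $B-A$ is PSD.

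## Domain Adaptation Framework

Ben-David *et al.* [4] bound the target error by the sum of the source error, a divergence between the marginals, and the error $\nu$ of the best joint hypothesis. Morvant *et al.* [1] apply this bound to *SF classifiers*, which are the signs of functions $g(x)=\sum_j\alpha_jK(x,x'_j)$ built on *landmarks* $x'_j$. Given a labeled source sample and a set $\mathcal C$ of source-target pairs, they solve

$$\min_{\alpha}\ \widehat{\mathbb E}\,[1-yg(x)]_+ +\lambda\|\alpha\|_1+\beta\sum_{(x_s,x_t)\in\mathcal C}\sum_j|\alpha_j|\,|K(x_s,x'_j)-K(x_t,x'_j)|. \tag{1}$$

Let $B_R=\min_j\max_{\mathcal C}|K(x_s,x'_j)-K(x_t,x'_j)|$. Their Lemma 1 states that, for $\lambda,\beta,B_R>0$, every optimum satisfies

$$\|\alpha^*\|_1\le 1/(\beta B_R+\lambda), \tag{2}$$

and their generalization bound has a term proportional to the right-hand side. These guarantees are useful when an accurate classifier of small 1-norm exists on the domains that are actually met. We ask how far this norm can be reduced by leaving the class of kernels.

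## Good Similarity Functions under Covariate Shift

**Definition 1** ([2]). *A similarity $K$ is **$(\epsilon,\gamma,\tau)$-good** for a domain $(f,p)$ if there is a randomized indicator $R$, with $\Pr_{x'\sim p}[R(x')=1]\ge\tau$, such that*
$$\mathbb E_{x'\sim p}\big[f(x)f(x')K(x,x')\mid R(x')=1\big]\ge\gamma$$
*for all $x$ outside a set of $p$-mass at most $\epsilon$.*

The closest earlier result is the separation of Balcan *et al.* [2]. For $m$ pairwise uncorrelated labelings under one fixed, sufficiently spread marginal, they give a similarity with margin 1 and $\tau$ of order $1/m$, whereas every kernel has SVM margin $O(m^{-1/2})$. That separation is distribution-specific. Each labeling relies on a small set of landmarks, which a slight shift can remove. The limitations of kernels have been studied in both the distribution-specific and the distribution-free settings [5, 6, 7]. We know of no published determination of the gap when the similarity must also work for every marginal.

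**Definition 2.** *The **edge** of a landmark $x'$ on a domain $(f,p)$ is $e(x')=f(x')\sum_xv(x)K(x,x')$. We set*
$$\gamma(K)=\inf_{(f,p)}\ \max_{x'\in\operatorname{supp}p}e(x'),\qquad \bar\gamma(K)=\inf_{(f,p)}\ \max_{x'\in\operatorname{supp}p}|e(x')|.$$
*The suprema of $\gamma(K)$ over kernels, symmetric similarities and all similarities are denoted by $\gamma_{\rm psd}\le\gamma_{\rm sym}\le\gamma_{\rm all}$.*

Clearly $\gamma(K)\le\bar\gamma(K)\le1$ and $\mathbb E_p\,e=v^\top Kv$. For $\gamma>0$, the minimax theorem applied to each subset of $X_f$ gives two equivalences.

**(a)** $\gamma(K)\ge\gamma$ if and only if, for every $f$ and every nonempty $S\subseteq X_f$, some distribution $r$ on $S$ satisfies $\sum_{x'}r(x')f(x)f(x')K(x,x')\ge\gamma$ for all $x\in S$.

**(b)** $\bar\gamma(K)\ge\gamma$ if and only if, for every such $f$ and $S$, some SF classifier with landmarks in $S$ and $\|\alpha\|_1\le1/\gamma$ has zero hinge loss on $S$.

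Taking for $S$ the union of a source and a target support, (b) provides a classifier of norm at most $1/\gamma$ that witnesses $\nu=0$.

The next lemma relates $\gamma(K)$ to Definition 1. It shows that $\tau$ needs no separate assumption once goodness is required under every shift.

**Lemma 1.** *Let $0<\gamma\le1$ and $0<\epsilon<1$. If $\gamma(K)\ge\gamma$, then $K$ is $(\epsilon,\gamma,\epsilon)$-good for every domain. Conversely, if every domain has some $\tau>0$ for which $K$ is $(\epsilon,\gamma,\tau)$-good, then $\gamma(K)\ge\gamma-2\epsilon$.*

*Proof.* Start from the measure $p_0=p$. At step $i$, let $r_i$ be given by (a) for the support of $p_i$. Put $p_{i+1}=p_i-t_ir_i$, where $t_i$ is the largest number that keeps $p_{i+1}\ge0$ and $\sum_{j\le i}t_j\le\epsilon$. Each step either removes a point from the support or brings the total to $\epsilon$, at which time we stop.

The measure $u=\sum_it_ir_i$ has mass $\epsilon$ and satisfies $u\le p$. Let $R(x')=1$ with probability $u(x')/p(x')$. The law of $x'$ given $R(x')=1$ is then a mixture of the $r_i$. A point with $u(x)<p(x)$ belongs to every support used, so it has margin at least $\gamma$. The other points have total mass at most $\epsilon$.

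For the converse, averaging Definition 1 over $x\sim p$ gives $\mathbb E[e(x')\mid R(x')=1]\ge(1-\epsilon)\gamma-\epsilon\ge\gamma-2\epsilon$. ∎

For symmetric similarities, $\gamma(K)$ is the minimum of a quadratic form. This is a quantitative version of the classical fact that a symmetric matrix is strictly semimonotone exactly when it is strictly copositive [8].

**Lemma 2.** *If $K$ is symmetric, then $\gamma(K)=\min_{(f,p)}v^\top Kv$, and on a minimizing domain $e(x')=\gamma(K)$ for all $x'\in\operatorname{supp}p$. Consequently $\bar\gamma(K)=\gamma(K)$ for every symmetric $K$ with $\gamma(K)\ge0$, and in particular for every kernel.*

*Proof.* On every domain, $\max_{\operatorname{supp}p}e\ge\mathbb E_p\,e=v^\top Kv$. By symmetry, the gradient of $p\mapsto v^\top Kv$ is $2e$. At a minimizer, $e$ is therefore constant on the support, and the constant is $v^\top Kv$. This domain also shows that $\bar\gamma(K)\le|\gamma(K)|$. ∎

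For a kernel with feature map $\Phi$, it follows that $\sqrt{\gamma(K)}$ is the least distance, over $f$, from the origin to the convex hull of $\{f(x)\Phi(x):x\in X_f\}$. This is the worst-case SVM margin without offset, in agreement with the quadratic relation of [9].

We will use Lemma 2 through the following consequence. If $M$ is an average of matrices $vv^\top$ over domains, then

$$\gamma(K)\le\langle K,M\rangle\ \text{ for symmetric }K,\qquad\text{and}\qquad M\preceq\delta I/n\ \Longrightarrow\ \gamma_{\rm psd}\le\delta. \tag{3}$$

## Contribution for the Comparison with Kernels

We first limit what any similarity can gain. The proof starts from the dual description of the kernel margin, as in [6]. It then uses the fact that a similarity which survives every shift has many useful landmarks. The second part uses *spectrum clipping*, a standard way of turning a similarity into a kernel [10].

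**Theorem 1.** *For every family $\mathcal F$ and every similarity $K$,*
$$\gamma_{\rm psd}\ \ge\ \frac{\bar\gamma(K)^2}{4\sqrt m}.$$
*In particular $\gamma_{\rm psd}\ge\gamma_{\rm all}^2/(4\sqrt m)$. Moreover,*
$$\gamma_{\rm psd}\ \ge\ \frac{2\,\gamma_{\rm sym}}{1+\sqrt n}.$$

*Proof.* Write $\gamma=\bar\gamma(K)$ and assume $\gamma>0$.

*Step 1: many landmarks have a large edge.* Fix a domain and $0<t<\gamma$. Let $Z=\{x':|e(x')|\ge t\}$ and $z=p(Z)$. If $z<1$, apply the definition of $\bar\gamma$ to $p$ conditioned on the complement of $Z$. This gives $x'\notin Z$ with $|\sum_{x\notin Z}v(x)K(x,x')|\ge(1-z)\gamma$. Hence
$$t>|e(x')|\ge(1-z)\gamma-z\ge\gamma-2z.$$
In all cases $z\ge(\gamma-t)/2$. Integrating over $t$ gives
$$\mathbb E_p|e|\ge\gamma^2/4. \tag{4}$$

*Step 2: a dual certificate of rank at most $m$.* Kernels are the PSD matrices with diagonal at most 1, and they form a compact convex set. By Lemma 2 and the minimax theorem, some finite average $M_0$ of matrices $vv^\top$ satisfies $\langle P,M_0\rangle\le\gamma_{\rm psd}$ for all kernels $P$.

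Group the terms of $M_0$ by labeling. Let $w_f$ be the weight of the group of $f$, let $p_f$ be its mean distribution, and let $v_f$ and $e_f$ be the signed vector and the edge of $(f,p_f)$. Groups of weight zero are omitted. Jensen's inequality gives
$$M:=\sum_fw_fv_fv_f^\top\preceq M_0,$$
and $\operatorname{rank}M\le m$. Semidefinite duality, with both programs strictly feasible, gives
$$\max_{P\text{ kernel}}\langle P,M\rangle=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ M\preceq D\}.$$
So for any $\delta>\gamma_{\rm psd}$ there is a positive definite diagonal matrix $D=\operatorname{diag}(D_x)$ with $M\preceq D$ and $\operatorname{tr}D\le\delta$.

*Step 3: two uses of the certificate.* The eigenvalues of $D^{-1/2}MD^{-1/2}$ lie in $[0,1]$, so
$$\sum_{f,x'}w_f\frac{p_f(x')^2}{D_{x'}}=\operatorname{tr}\big(D^{-1/2}MD^{-1/2}\big)\le m.$$
Next, if $k$ is the column of $K$ indexed by $x'$, then
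$$\sum_fw_fe_f(x')^2\le k^\top Mk\le k^\top Dk\le\delta.$$
By (4) and the Cauchy-Schwarz inequality,
$$\frac{\gamma^2}4\le\sum_{f,x'}w_fp_f(x')|e_f(x')|\le\sqrt m\,\Big(\sum_{x'}D_{x'}\sum_fw_fe_f(x')^2\Big)^{1/2}\le\delta\sqrt m.$$
Letting $\delta$ decrease to $\gamma_{\rm psd}$ proves the first claim.

*The symmetric case.* For symmetric $K$, let $|K|=(K^2)^{1/2}$ and $K_+=(K+|K|)/2$. Then $K_+$ is PSD and $K\preceq K_+$. Since $|K|_{xx}^2\le(K^2)_{xx}\le n$, the matrix $P=2K_+/(1+\sqrt n)$ is a kernel. Lemma 2 gives $\gamma(P)\ge2\gamma(K)/(1+\sqrt n)$. ∎

A constant margin under all shifts thus forces an SVM margin of order at least $m^{-1/4}$. In particular, no other choice of similarity can rescue the example of [2]. Indeed, $m$ total labelings that are orthogonal under $p$ give $\frac1m\sum_fv_fv_f^\top\preceq\frac1m\operatorname{diag}(p)$ by Bessel's inequality. Hence $\gamma_{\rm psd}\le1/m$, and $\bar\gamma(K)\le2m^{-1/4}$ for every $K$.

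The exponent in Theorem 1 is nevertheless attained, and so is the constant in its symmetric part.

**Theorem 2.** *Let $q\ge2$ be a power of 2. There is a family of partial labelings with $m=n=q^2$ such that*
$$\gamma_{\rm sym}=1\qquad\text{and}\qquad\gamma_{\rm psd}=\frac2{1+\sqrt n}.$$

*Proof.* Let $X=\mathbb F_q^2$, and let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Consider the Walsh-Hadamard matrix $K(x,x')=\psi(\det(x,x'))$. It is symmetric because the characteristic is 2, and its diagonal is 1. Orthogonality of characters gives $K^2=q^2I$, so $K\preceq qI$.

On each of the $q(q+1)$ affine lines $\ell$, choose a point $a_\ell$. Put $f_\ell(x)=K(x,a_\ell)$ for $x\in\ell$, and $f_\ell=0$ elsewhere. For $x,x'\in\ell$, expanding $\det(x-a_\ell,x'-a_\ell)=0$ gives
$$K(x,x')=f_\ell(x)f_\ell(x'). \tag{5}$$
Hence $\gamma(K)=1$.

Two distinct points lie on one line, and each point lies on $q+1$ lines, so $\sum_\ell f_\ell f_\ell^\top=K+qI$. The uniform domain on $\ell$ has signed vector $f_\ell/q$. Averaging over the lines gives
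$$M_1=\frac{K+qI}{q^3(q+1)}\preceq\frac2{q+1}\cdot\frac In.$$
Thus $\gamma_{\rm psd}\le2/(q+1)$ by (3). Theorem 1 gives the reverse inequality. ∎

**Corollary 1.** *For the family of Theorem 2, every kernel has a domain on which all SF classifiers with landmarks in the support have expected hinge loss at least $1-2\|\alpha\|_1/(1+\sqrt n)$. With this source and such landmarks, and with $\lambda,\beta,B_R>0$, every solution of (1) has expected source hinge loss at least*
$$1-\frac{2}{(1+\sqrt n)(\beta B_R+\lambda)}.$$
*With the similarity $K$ of Theorem 2, a single landmark of weight $\pm1$ gives zero hinge loss on the source and on all its covariate shifts, and zero pair penalty on same-class pairs.*

*Proof.* On the minimizing domain of Lemma 2, $\mathbb E[f(x)g(x)]=\sum_j\alpha_jf(x'_j)e(x'_j)\le\gamma_{\rm psd}\|\alpha\|_1$. Now use $[1-z]_+\ge1-z$ and (2). For the last claim, give any $x'\in X_f$ the weight $f(x')$. Then $g=f$ on $X_f$ by (5). ∎

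In the other direction, Theorem 1 and (b) show that if some similarity achieves zero hinge loss with norm $B$ on all domains, using landmarks in the support, then some kernel does so with norm $4B^2\sqrt m$.

## Contribution for Non-Symmetric Similarities

Symmetry alone can be as restrictive as the PSD requirement. The next example uses a classical weighing matrix [11]. Any two distinct points that can occur together receive equal labels once and opposite labels once, so their contribution to (3) cancels. A non-symmetric similarity can still record which of the two is positive when they disagree.

**Theorem 3.** *Let $q$ be an odd prime power. There is a family of partial labelings with $m=n=(q^2-1)/2$ such that*
$$\gamma_{\rm all}\ge\frac13\qquad\text{and}\qquad\gamma_{\rm sym}=\gamma_{\rm psd}=\frac1{\sqrt{2n+1}}.$$

*Proof.* Let $X$ contain one vector from each pair $\{x,-x\}$ in $\mathbb F_q^2\setminus\{0\}$. For $a\in X$, let $f_a(x)$ be $+1$ if $a\cdot x=1$, be $-1$ if $a\cdot x=-1$, and be $0$ otherwise. Each support has $q$ points, and each point lies in $q$ supports.

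Take distinct $x,x'\in X$. If they are linearly dependent, then $x'=cx$ with $c\ne\pm1$, and no support contains both. Otherwise $a\mapsto(a\cdot x,a\cdot x')$ is a bijection of $\mathbb F_q^2$. Exactly two supports then contain both points, one with equal labels and one with opposite labels.

Therefore $\sum_af_af_a^\top=qI$. The uniform domains have signed vectors $f_a/q$ and give the average
$$M_2=\frac1q\cdot\frac In.$$
By (3), every symmetric $K$ has $\gamma(K)\le\operatorname{tr}K/(qn)\le1/q$. The kernel $I$ attains $1/q$, because $\|p\|_2^2\ge1/q$ on a support of size $q$. Finally, $q=\sqrt{2n+1}$.

Now put $T(x,x')=f_a(x)$ if $f_a(x)f_a(x')=-1$ for some $a$, which is then unique. Put $T(x,x')=0$ otherwise. The matrix $T$ is antisymmetric, and $K=(J+2T)/3$ is a similarity.

We check (a) for a labeling $f$ and a nonempty $S\subseteq X_f$. Let $S'$ be the set of positive points of $S$, or $S$ itself if there are none. An antisymmetric game has value zero, so some distribution $r$ on $S'$ satisfies $(Tr)(x)\ge0$ for all $x\in S'$. These points have margin $(1+2(Tr)(x))/3\ge1/3$. A point $x\in S\setminus S'$ is negative while all landmarks are positive. Thus $K(x,x')=-1/3$ for all $x'\in S'$, and $x$ has margin $1/3$. ∎

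By Lemma 1, this $K$ is $(\epsilon,1/3,\epsilon)$-good on every domain for every $\epsilon\in(0,1)$. A symmetric similarity that is $(\epsilon,\gamma,\tau)$-good on every domain must have $\gamma\le2\epsilon+1/\sqrt{2n+1}$, however small $\tau>0$ is.

The two gaps cannot both be maximal, since Theorem 1 bounds their product. At the level of exponents, this is the only constraint.

**Theorem 4.** *There is a sequence of families of partial labelings with $m\to\infty$, with $\gamma_{\rm all}$ bounded away from 0, and with*
$$\gamma_{\rm sym}=m^{-a+o(1)},\qquad\gamma_{\rm psd}=m^{-b+o(1)},$$
*if and only if $0\le a\le b\le1/2$.*

*Proof.* Necessity follows from $\gamma_{\rm psd}\le\gamma_{\rm sym}\le1$ and Theorem 1.

For sufficiency, take the families of Theorems 2 and 3, with parameters $q_1$ and $q_2$. On the product of their instance spaces, consider all labelings $f_\ell\otimes f_{a'}$. Let $K_1$ be the similarity of Theorem 2 and let $K_2$ be any similarity on the second factor. By (5), on the support of a domain, the edges of $K_1\otimes K_2$ equal those of $K_2$ on its second marginal. Hence $\gamma_{\rm all}\ge1/3$ and $\gamma_{\rm sym}\ge1/q_2$.

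The matrix $M_1\otimes M_2$ is an average of matrices $vv^\top$. Its entrywise 1-norm is at most $1/q_2$, and
$$M_1\otimes M_2\preceq\frac2{(q_1+1)q_2}\cdot\frac In.$$
So (3) gives $\gamma_{\rm sym}=1/q_2$ and $\gamma_{\rm psd}\le2/(q_1q_2)$. Since $m\le q_1^2q_2^2$, Theorem 1 gives $\gamma_{\rm psd}\ge1/(36q_1q_2)$.

For large $N$, choose a power of two $q_1=\Theta(N^{b-a})$ and a power of three $q_2=\Theta(N^a)$. Add $N$ new points, each with a labeling supported on that point alone. This changes none of the three margins, since similarities can be restricted, or extended by an identity block. As $b\le1/2$, we now have $m=\Theta(N)$. ∎

## Extension to Total Labelings

Partial labelings give exact values, but the separations do not depend on them. Let $q$ be a prime power, $X=\mathbb F_q^2$ and $n=q^2$. For an affine line $\ell$, let $h_\ell$ equal $+1$ on $\ell$ and $-1$ elsewhere. Spectral arguments are known to limit linear representations of such incidence classes [5, 12]. Our task is to construct similarities that work for all marginals.

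**Theorem 5.** *There is an absolute constant $c>0$ such that:*

*(i) The family of all $h_\ell$ has $\gamma_{\rm all}\ge c/\ln n$ and $\gamma_{\rm sym}\le1/\sqrt n$.*

*(ii) If $12/\ln q\le\eta\le1$, some subfamily has $\gamma_{\rm sym}\ge c\eta$ and $\gamma_{\rm psd}\le2n^{-(1-\eta)/2}$.*

Both constructions attach a random variable to each line. We write $xx'$ for the line through two distinct points.

**Lemma 3.** *Let $\kappa>0$, $k=\lceil48\ln n/\kappa\rceil$ and $\theta=1/(24k)$. Let $s_\ell\in[-1,1]$ be independent random variables with $\ln\mathbb E\exp(\pm\kappa s_\ell)\le\kappa/16$. Fix signs $\sigma(x,x')$, and put $G(x,x')=\sigma(x,x')s_{xx'}$ for $x\ne x'$. With probability at least $1-2/n$,*
$$|\mu^\top G\mu'|\le1/4$$
*for every line $\ell$ and all distributions $\mu$ on $\ell$ and $\mu'$ on $X\setminus\ell$ whose atoms are at most $\theta$.*

*Proof.* Consider tuples $(x_i)_{i\le k}$ and $(x'_j)_{j\le k}$ with $x_i\ne x'_j$ for all $i,j$. Call $(i,j)$ *isolated* if no other pair of indices spans the line $x_ix'_j$. The sum $\Sigma$ of $G(x_i,x'_j)$ over isolated pairs has at most $k^2$ terms, and they are independent. Chernoff's bound gives
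$$\Pr[|\Sigma|>k^2/8]\le2\exp(-\kappa k^2/16)\le2n^{-3k}.$$
There are at most $n^{2k}$ choices of tuples. So with probability at least $1-2/n$, all of them have $|\Sigma|\le k^2/8$. Fix such an outcome.

Draw $x_i\sim\mu$ and $x'_j\sim\mu'$ independently. The line $x_ix'_j$ meets $\ell$ only at $x_i$. If $(i,j)$ is not isolated, one of the following therefore occurs:

- $x_{i'}=x_i$ for some $i'\ne i$;
- $x'_{j'}=x'_j$ for some $j'\ne j$;
- $x_i$ lies on the line $x'_jx'_{j'}$ for some $x'_{j'}\ne x'_j$.

Each event has probability at most $k\theta$. For the last one, this is because $x'_jx'_{j'}$ meets $\ell$ at most once. Taking the expectation of $k^{-2}\sum_{i,j}G(x_i,x'_j)$ gives $|\mu^\top G\mu'|\le1/8+3k\theta=1/4$. ∎

*Proof of Theorem 5. Hard domains.* Put mass $1/2$ uniformly on $\ell$ and mass $1/2$ uniformly on its complement. The signed vector is $v_\ell=(\mathbf 1_\ell-\mathbf 1/q)/(2(q-1))$. Since $\sum_\ell\mathbf 1_\ell\mathbf 1_\ell^\top=qI+J$, projecting away from the constants gives
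$$\sum_\ell v_\ell v_\ell^\top=\frac q{4(q-1)^2}\Big(I-\frac Jn\Big). \tag{6}$$
The entrywise 1-norm of $I-J/n$ is $2(q^2-1)$. Dividing (6) by $q(q+1)$ and applying (3) gives $\gamma_{\rm sym}\le1/(2(q-1))\le1/q$ for the full family.

For a kernel $P$, (6) gives $\sum_\ell v_\ell^\top Pv_\ell\le q^3/(4(q-1)^2)\le q$, and all terms are nonnegative. So the subfamily indexed by a set $L$ of lines has
$$\gamma_{\rm psd}\le q/|L|. \tag{7}$$

*Regular domains.* Let $\theta$ be as in Lemma 3, with $\kappa$ chosen below, and let $Q=J+(8/\theta)I$. For a domain $(h_\ell,p)$, put $d=\sum_xv(x)$ and $H=\{x:p(x)>\theta/8\}$. Then $v^\top Qv\ge d^2+p(H)$. Call the domain *regular* if $|d|\le0.01$ and $p(H)\le0.01$. Every other domain has $v^\top Qv\ge10^{-4}$.

On a regular domain, each class has mass at least $1/4$ outside $H$. Let $\mu_+$ and $\mu_-$ be $p$ conditioned on $\ell\setminus H$ and on $X\setminus(\ell\cup H)$. Their atoms are at most $\theta/2$, and $v_0=(\mu_+-\mu_-)/2$ satisfies
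$$\|v-v_0\|_1\le2p(H)+|d|\le0.03. \tag{8}$$

*Construction for (i).* Order $X$ linearly, and let $\sigma(x,x')$ be $+1$ if $x>x'$ and $-1$ if $x<x'$. Let the $s_\ell$ be uniform signs and take $\kappa=1/8$, so that $\ln\cosh\kappa\le\kappa^2/2=\kappa/16$. Fix an outcome satisfying Lemma 3, and set $G(x,x)=0$. The matrix $G$ is antisymmetric. We compute edges for the unnormalized matrix $G+Q$.

On a domain that is not regular, $\mathbb E_p\,e=v^\top Qv\ge10^{-4}$.

On a regular domain, split $\mu_+$ at a median as $(r+r')/2$, dividing one atom if necessary. Both $r$ and $r'$ are distributions with atoms at most $\theta$. Name them, according to the sign $s_\ell$, so that $G(x,x')=1$ for distinct $x\in\operatorname{supp}r'$ and $x'\in\operatorname{supp}r$. Then
$$r^\top Gr=0,\qquad r'^\top Gr\ge1-\theta,\qquad|\mu_-^\top Gr|\le1/4,$$
the last by Lemma 3 and antisymmetry. Hence $v_0^\top Gr\ge1/8-\theta/4\ge0.11$. Since $r$ is supported on positive points, $v^\top Qr\ge d\ge-0.01$. With (8),
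$$\mathbb E_r\,e=v^\top(G+Q)r\ge0.11-0.03-0.01=0.07.$$

In both cases some landmark in the support has edge at least $10^{-4}$. The entries of $G+Q$ are $O(1/\theta)=O(\ln n)$, so normalizing proves (i).

*Construction for (ii).* Take $\sigma\equiv1$ and $\kappa=\eta\ln q\ge12$. Let $s_\ell$ be 1 with probability $q^{-\eta}$ and 0 otherwise. Then $\ln\mathbb E\exp(\pm\kappa s_\ell)\le\ln2\le\kappa/16$.

Let $L=\{\ell:s_\ell=1\}$. Its expected size is at least $q^{2-\eta}\ge q$. By Chebyshev's inequality, $|L|\ge q^{2-\eta}/2$ with probability at least $1-4/q$. Since $\ln q\ge12$, we can fix an outcome for which both this and Lemma 3 hold. The bound on $\gamma_{\rm psd}$ then follows from (7).

Set $G(x,x)=1$, and consider the symmetric matrix $A=G+2\cdot10^4\,Q$ on a domain $(h_\ell,p)$ with $\ell\in L$. If the domain is not regular, then $v^\top Av\ge-1+2=1$. If it is regular, note that $G$ is nonnegative and equals 1 on $\ell\times\ell$. Hence
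$$v_0^\top Gv_0\ge\tfrac14\big(1-2\mu_+^\top G\mu_-\big)\ge\tfrac18.$$
By (8), $v^\top Av\ge v^\top Gv\ge1/8-0.06>0.06$. The entries of $A$ are $O(1/\theta)=O(1/\eta)$, so normalizing and applying Lemma 2 proves (ii). ∎

Taking $\eta=12/\ln q$ in (ii) gives a gap of order $\sqrt n/\ln n$. Taking $\eta$ constant gives a constant margin, with an exponent arbitrarily close to the limit $1/2$ of Theorem 1. Table 1 collects the examples.

| Family | Labelings | $\gamma_{\rm all}$ | $\gamma_{\rm sym}$ | $\gamma_{\rm psd}$ |
|---|---|---|---|---|
| Theorem 2 | partial | $1$ | $1$ | $2/(1+\sqrt n)$ |
| Theorem 3 | partial | $\ge1/3$ | $1/\sqrt{2n+1}$ | $1/\sqrt{2n+1}$ |
| Theorem 5(i) | total | $\ge c/\ln n$ | $\le1/\sqrt n$ | $\le1/\sqrt n$ |
| Theorem 5(ii) | total | $\ge c\eta$ | $\ge c\eta$ | $\le2n^{-(1-\eta)/2}$ |

Table 1: Best margins under all covariate shifts. The best SVM margin is $\sqrt{\gamma_{\rm psd}}$.

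These results concern the margin and the 1-norm. They do not bound the number of nonzero weights or the divergence between domains. Two questions remain open here. The first is the optimal dependence on $\gamma$ in Theorem 1 when $\gamma$ tends to 0. The second is whether a polynomial gap between symmetric and general similarities persists for $\bar\gamma$, where weights may disagree with the labels. Lemma 2 and Theorem 3 give such a gap only against symmetric similarities with $\gamma(K)\ge0$.
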